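# Stochastic Bayes factors and Occam's razor: a critical smoothness for Matérn alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Bayes factor (SBF) of Egidi and Ntzoufras (2026) is the Bayes factor recomputed on posterior-predictive replicates from each of two competing models. In their nested regression examples, an overparametrized model fails to dominate a true smaller one even on its own replicates. We ask whether this form of Occam's razor survives when the larger model is nonparametric.

We compare a canonical generalized linear model with natural parameter space $\mathbb R$, such as normal, logistic or Poisson regression, with its extension by a Matérn process. The process has smoothness $\nu$ and fixed hyperparameters, and the design is random on $[0,1]^d$. When the smaller model is true, the ordinary Bayes factor selects it for every $\nu$. The replicates of the larger model asymptotically agree if $\nu>d/\sqrt8$, and favor the larger model if $\nu<d/\sqrt8$.

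For normal responses with known variance, each side of the threshold has its own defect. Below it, the larger model dominates on its own replicates whatever the true regression function is. Above it, there are sequences of signals for which the observed Bayes factor decisively supports the larger model while both SBFs decisively support the smaller one. The boundary case $\nu=d/\sqrt8$ is not settled.

## 1 Introduction

A Bayes factor (BF) is computed from one sample, and it is natural to ask what it would be on another. García-Donato and Chen (2005) studied its prior-predictive distributions. Posterior-predictive versions are discussed by Robert (2022) and Schad et al. (2023). Egidi and Ntzoufras (2026), hereafter EN, call these distributions stochastic Bayes factors and base a selection procedure on two diagnostics. A model is *compatible* if the observed BF is typical of its replicates. It is *dominant* if the replicated BFs support it with high probability.

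In the nested linear regressions simulated by EN, a needlessly large model fails in dominance. In fixed dimension the reason is simple: replication changes the log-likelihood ratio by a bounded amount, while the complexity penalty grows like $\log n$. For a Gaussian process alternative, the effect of replication and the penalty are of the same order, so their constants matter. This leads to our question: *when do the replicates of a nonparametric model recognize that a parametric submodel is true?* For Matérn alternatives with fixed hyperparameters, under the conditions of Section 2, we obtain the following answers.

1. *A critical smoothness.* They do so if $\nu>d/\sqrt8$, and they support the wrong model if $\nu<d/\sqrt8$. The threshold does not depend on the response family, the design density, or the variance and range of the process. The exponential covariance lies above it on the line and below it in the plane.

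2. *Controversial evidence without misspecification.* EN describe a configuration in which both SBFs contradict the observed BF. They leave open when it can occur and suggest a link with misspecification. For normal responses and $\nu>d/\sqrt8$, it occurs with probability tending to one along suitable sequences of signals in the larger model.

3. *Shorter replicates.* For normal responses, replicating a fraction smaller than $\nu/d$ of the sample restores the razor for every $\nu$.

The closest earlier results concern the observed BF. Its consistency against nonparametric alternatives was studied by Verdinelli and Wasserman (1998) and, in partially linear normal regression, by Choi, Lee and Roy (2009) and Choi and Rousseau (2015). Seeger, Kakade and Foster (2008) used eigenvalue asymptotics to bound the complexity penalty of Matérn priors. Cox (1993) and Freedman (1999) showed that posterior and sampling variability differ at leading order in infinite-dimensional Gaussian models. The same partly learned directions drive our result. The consistency theorem of EN and the theory of posterior-predictive $p$-values in Robins, van der Vaart and Ventura (2000) assume a fixed dimension. We know of no earlier limit theorem for SBFs against a nonparametric alternative.

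For normal responses, our results reduce to a spectral calculation. Other families need more work, because the effective dimension at the threshold is of order $n^{2-\sqrt2}$, which exceeds $\sqrt n$. Katsevich and Katsevich (2026) expand log-Laplace integrals beyond the square-root barrier when the dimension is small relative to the sample size. Our integrals have dimension $n$, and must also be evaluated at data drawn from a non-Gaussian posterior. We treat them by log-concavity and a transport inequality.

Section 2 defines the models and their SBFs. Section 3 states the main results, and Section 4 applies them to the EN procedure. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Definition of the models and their stochastic Bayes factors

Let $y_1,\dots,y_n$ be independent, with densities $\exp\{\eta_iy-\psi(\eta_i)\}$ relative to a non-degenerate measure on $\mathbb R$. We compare

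$$
\mathcal M_1:\ \eta_i=z(x_i)^\top\beta,\qquad\qquad \mathcal M_2:\ \eta_i=z(x_i)^\top\beta+w(x_i),
$$

under the following conditions.

- **(i) Responses.** The function $\psi$ is finite on $\mathbb R$. By *normal responses* we mean $y_i\sim\mathcal N(\eta_i,1)$.
- **(ii) Design.** The $x_i$ are iid from a continuous, strictly positive density $q$ on $[0,1]^d$. The $p$ components of $z$ are infinitely differentiable on $\mathbb R^d$ and linearly independent on the cube.
- **(iii) Priors.** In both models $\beta\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Independently, $w$ is a centered stationary Gaussian process with Matérn spectral density $t\mapsto\sigma^2(\alpha^2+|t|^2)^{-\nu-d/2}$. The quantities $p$, $\Sigma$ and $\sigma,\alpha,\nu>0$ are fixed.

We condition on the design. All limits are as $n\to\infty$ and hold for almost every design sequence.

Let $BF_{21}(y)$ be the Bayes factor in favor of $\mathcal M_2$. The SBF under $\mathcal M_\tau$ is $Q_{21|\tau}=BF_{21}(y^*)$, where $y^*$ is drawn from the posterior-predictive distribution of $\mathcal M_\tau$ at the same design points. Following EN, $\mathcal M_2$ is $\varepsilon$-dominant under $\mathcal M_\tau$ if $\Pr(Q_{21|\tau}<1\mid y)\le\varepsilon$, and $\mathcal M_1$ is $\varepsilon$-dominant if $\Pr(Q_{21|\tau}>1\mid y)\le\varepsilon$. The compatibility $p$-value $\mathrm{pr}p_\tau$ is the smaller of $\Pr\{Q_{21|\tau}\le BF_{21}(y)\mid y\}$ and its complement. Unconditional probabilities refer to the joint law of $y$ and $y^*$.

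**Definition 1 (Concession and self-confirmation).** Suppose that $\mathcal M_1$ is true. We say that $\mathcal M_2$ *concedes* if $\Pr(Q_{21|2}<1\mid y)\to1$ in probability. It *confirms itself* if $\Pr(Q_{21|2}>1\mid y)\to1$ in probability.

Let $Z$ have rows $z(x_i)^\top$, and let $K$ be the covariance matrix of the $w(x_i)$. Given a true value $\beta^0$, put $\eta^0=Z\beta^0$, $v_i=\psi''(\eta^0_i)$ and $V=\operatorname{diag}(v_i)$. For normal responses $V=I$. Define

$$
A=V^{1/2}(Z\Sigma Z^\top+K)V^{1/2},\qquad S=A(I+A)^{-1},\qquad N=\operatorname{tr}S,\qquad L=\log\det(I+A).
$$

Thus $N$ is the effective number of parameters of $\mathcal M_2$, and $L/2$ is its complexity penalty. Finally, set

$$
r=\frac\nu d,\qquad a=\frac1{1+2r},\qquad \Lambda(r)=\frac{r\,(1-8r^2)}{2\,(1+2r)^2}.
$$

## 3 Model discrimination properties

### 3.1 Dominance when the smaller model is true

**Theorem 1 (Critical smoothness).** *Assume (i)–(iii), and let the data come from $\mathcal M_1$ with a fixed parameter $\beta^0$. Then $N\sim cn^a$ for some $c>0$, and:*

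*(I) Both $N^{-1}\log BF_{21}(y)$ and $N^{-1}\log Q_{21|1}$ converge in probability to $-r$.*

*(II) For every $\nu>0$,*

$$
N^{-1}\log Q_{21|2}\ \ge\ \Lambda(r)-o_P(1).
$$

*If $\nu>d/3$, or if the responses are normal, then $N^{-1}\log Q_{21|2}\to\Lambda(r)$ in probability.*

*(III) The model $\mathcal M_2$ concedes if $\nu>d/\sqrt8$ and confirms itself if $\nu<d/\sqrt8$. For every $\nu>0$, $\mathrm{pr}p_2\to0$ in probability.*

The proof is in Appendices A.1–A.4. Since $1/3<1/\sqrt8$, the restriction in (II) costs nothing in (III).

**Remark 1 (Origin of the threshold).** Take normal responses and $\beta^0=0$. Along an eigenvector of $S$ with eigenvalue $s$, a coordinate $y$ contributes $sy^2+\log(1-s)$ to twice the log BF, apart from negligible terms due to $\mathcal M_1$. The observed coordinate has variance $1$, so its mean contribution is always negative.

The replicated coordinate has variance $1+s+s^2$. The three terms come from new noise, posterior uncertainty, and old noise retained in the posterior mean. Its mean contribution is

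$$
s+s^2+s^3+\log(1-s),
$$

which is positive for $0<s<s^*$ and negative for $s>s^*$, where $s^*\approx0.92$. Only well-learned directions therefore speak for the smaller model. A rough prior has many partly learned directions, and below $d/\sqrt8$ they prevail.

### 3.2 Dominance for arbitrary regression functions

One might conclude that dominance is reliable for smooth priors. The next result shows that it can then fail in the opposite direction.

**Theorem 2 (The two sides of the threshold).** *Assume (ii) and (iii), with normal responses, and write $\Pr_\mu$ for probability when $y\sim\mathcal N(\mu,I)$.*

*(I) If $\nu<d/\sqrt8$, so that $\Lambda(r)>0$, then*

$$
\inf_{\mu\in\mathbb R^n}{\Pr}_\mu\{\log Q_{21|2}>\tfrac12\Lambda(r)N\}\to1 .
$$

*(II) If $\nu>d/\sqrt8$, so that $\Lambda(r)<0$, then for every $B>0$ there are vectors $\mu_n$ with $\|\mu_n\|_2^2=O(N)$ such that, under $\Pr_{\mu_n}$,*

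$$
\frac{\log BF_{21}(y)}N\xrightarrow{P}B,\qquad
\frac{\log Q_{21|1}}N\xrightarrow{P}-r,\qquad
{\Pr}_{\mu_n}\{\log Q_{21|2}<\tfrac12\Lambda(r)N\}\to1 .
$$

The proof is in Appendix A.4.

**Remark 2 (Controversial evidence).** Part (II) realizes panel $C_{31}$ of Figure 1 in EN, with the model labels exchanged. The signal lies in directions that the posterior shrinks heavily. The observed BF detects it, but little of it reaches the replicates.

Each $\mu_n$ is in the support of $\mathcal M_2$, although such data are atypical of its prior. Indeed, let $E$ be the set of samples with $BF_{21}(y)>1$ and $\Pr(Q_{21|2}>1\mid y)\le\varepsilon$. Under the prior of $\mathcal M_2$, $y$ and $y^*$ are conditionally iid. Hence

$$
\Pr(E)^2\le\Pr(y\in E,\ y^*\in E)\le\varepsilon\Pr(E),
$$

so $\Pr(E)\le\varepsilon$. This is a bound of the type given by Meng (1994).

## 4 Applications

### 4.1 Standard covariance functions

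Table 1 evaluates $\Lambda$ for common choices of $\nu$. Positive entries mean that $\mathcal M_2$ confirms itself.

*Table 1. Values of $\Lambda(\nu/d)$.*

| $\nu$ | $d=1$ | $d=2$ | $d=3$ | Self-confirmation |
|---|---|---|---|---|
| $1/2$ (exponential) | $-1/16$ | $1/36$ | $7/192$ | $d\ge2$ |
| $1$ | $-7/18$ | $-1/16$ | $1/150$ | $d\ge3$ |
| $3/2$ | $-51/64$ | $-21/100$ | $-1/16$ | $d\ge5$ |

For example, consider testing for a spatial effect with exponential covariance in a planar Poisson regression, when there is no such effect. In large samples each model is dominant on its own replicates. The EN procedure still gives no strong evidence for $\mathcal M_2$, because $\mathrm{pr}p_2\to0$. The superfluous model is thus rejected by compatibility, whereas in the nested examples of EN it is rejected by dominance.

In the setting of Theorem 2(II), both compatibility $p$-values tend to zero and $\mathcal M_1$ is dominant under both models. Algorithm 1 of EN, read literally, then selects the false model with weak evidence, while their accompanying discussion recommends making no decision. Either way, a correct and exponentially large BF is set aside.

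### 4.2 Shorter replicates

For $0<\rho\le1$, let $Q^{(\rho)}_{21|2}$ be the BF computed from the first $\lfloor\rho n\rfloor$ coordinates of the replicate. The posterior that generates the replicate still uses all the data.

**Theorem 3 (Restoring the razor).** *Assume (ii) and (iii), with normal responses generated from $\mathcal M_1$ at a fixed $\beta^0$. Then*

$$
N^{-1}\log Q^{(\rho)}_{21|2}\le\rho^a(\rho-r)+o_P(1).
$$

*In particular, $Q^{(\rho)}_{21|2}\to0$ in probability whenever $\rho<\nu/d$.*

The proof is in Appendix A.4. For the exponential covariance in the plane, any fraction below one quarter suffices.

## 5 Discussion

The ordinary Bayes factor applies Occam's razor to every Matérn alternative considered here. Whether the alternative's own replicates inherit this behavior is decided by the sign of $d^2-8\nu^2$. Several limitations remain.

First, the leading term vanishes at $\nu=d/\sqrt8$, and we have not determined what happens there. Second, for non-normal responses with $\nu\le d/3$ we prove only the lower bound in Theorem 1(II). This establishes self-confirmation but not its exact rate. Third, the positive values of $\Lambda$ are small, so decisive self-confirmation requires a large effective dimension. Finally, the hyperparameters are fixed. A hyperprior that lets the process variance approach zero changes the effective dimension under the null and needs a separate analysis.

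## Appendix: proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. We put $\ell=n^{a-1}$.

### A.1 The spectrum

**Lemma 1.** *For almost every design sequence, $\max_iS_{ii}\le C\ell$, $N\sim cn^a$, and*

$$
\frac{\operatorname{tr}S^2}N\to1-a,\qquad \frac{\operatorname{tr}S^3}N\to\frac{(1-a)(2-a)}2,\qquad \frac LN\to\frac1a .
$$

*Moreover, for some $c_1>0$ and every $u>0$, the number $J(u)$ of eigenvalues of $A$ above $u$ satisfies $J(u)\sim(c_1n/u)^a$.*

*Proof.* Let $k$ be the covariance kernel of $z^\top\beta+w$. Its reproducing kernel Hilbert space $\mathbb H$ on the cube is the Sobolev space of order $\nu+d/2$, with an equivalent norm, because the components of $z$ belong to that space. Put $v(x)=\psi''(z(x)^\top\beta^0)$, and define operators on $\mathbb H$ by

$$
T=\int v(x)\,k_x\otimes k_x\,q(x)\,dx,\qquad T_n=\frac1n\sum_{i=1}^n v_i\,k_{x_i}\otimes k_{x_i}.
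$$

The eigenvalues of $A$ are the nonzero eigenvalues of $nT_n$. Those of $T$ are the eigenvalues of the kernel $k$ on $L^2(vq\,dx)$.

By Widom (1963), the Matérn kernel on the cube, with a continuous positive weight, has $j$th eigenvalue asymptotic to $c_1j^{-1/a}$. A perturbation of rank $p$ preserves this, so it also holds for $T$.

The Sobolev interpolation inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-a}\|f\|_{\mathbb H}^a$ gives $\|f\|_\infty^2\le C\lambda^{-a}\langle f,(T+\lambda)f\rangle_{\mathbb H}$ for all $\lambda>0$. Equivalently,

$$
\sup_x\langle k_x,(T+\lambda)^{-1}k_x\rangle_{\mathbb H}\le C\lambda^{-a}.\tag{1}
$$

Choose $\gamma$ with $2-a<\gamma<1/a$, and let $\lambda_n=n^{-\gamma}$. Under (1), the operator Bernstein inequality (Minsker, 2017), applied as in Rudi, Camoriano and Rosasco (2015), gives

$$
\|(T+\lambda_n)^{-1/2}(T_n-T)(T+\lambda_n)^{-1/2}\|\le\epsilon_n:=C(\lambda_n^{-a}n^{-1}\log n)^{1/2}
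$$

with probability at least $1-n^{-2}$. Here $\epsilon_n\to0$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$
(1-\epsilon_n)(T+\lambda)\preceq T_n+\lambda\preceq(1+\epsilon_n)(T+\lambda)\qquad\text{for all }\lambda\ge\lambda_n.\tag{2}
$$

Since $n\lambda_n\to0$, the min–max principle yields $J(u)\sim(c_1n/u)^a$. For $u\ge n\lambda_n$, (1) and (2) give

$$
[A(uI+A)^{-1}]_{ii}=v_i\langle k_{x_i},(nT_n+u)^{-1}k_{x_i}\rangle_{\mathbb H}\le C\ell u^{-a}.
$$

Taking $u=1$ bounds $S_{ii}$. Summing over $i$ shows that $J(u)\le C(n/u)^a$ for $u\ge n\lambda_n$.

Now let $\phi(0)=0$ and $0\le\phi'(u)\le C/(1+u)$. Then $\operatorname{tr}\phi(A)=\int_0^\infty J(u)\phi'(u)\,du$. The range $u<n\lambda_n$ contributes at most $Cn^2\lambda_n=o(n^a)$. By dominated convergence,

$$
(c_1n)^{-a}\operatorname{tr}\phi(A)\to\int_0^\infty u^{-a}\phi'(u)\,du .
$$

The limit is $\Gamma(j-a)\Gamma(1+a)/\Gamma(j)$ for $\phi(u)=\{u/(1+u)\}^j$, and $\Gamma(1-a)\Gamma(a)$ for $\phi(u)=\log(1+u)$. Taking ratios finishes the proof. ∎

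In particular,

$$
\frac{N-L}{2N}\to-r,\qquad
\frac{\operatorname{tr}(S+S^2+S^3)-L}{2N}\to\frac{(1-a)(4a-2-a^2)}{4a}=\Lambda(r).\tag{3}
$$

### A.2 Bounds on the marginal likelihoods

**Standardization.** Set $U=V^{1/2}Z$, $f=V^{1/2}(\eta-\eta^0)$ and $\xi_i=\{y_i-\psi'(\eta_i^0)\}/\sqrt{v_i}$. The log-likelihood ratio against the truth is $\xi^\top f-\sum_i\Psi_i(f_i)$, where

$$
\Psi_i(t)=\psi(\eta^0_i+t/\sqrt{v_i})-\psi(\eta_i^0)-\psi'(\eta_i^0)\,t/\sqrt{v_i}.
$$

Each $\Psi_i$ is convex, with $\Psi_i(0)=\Psi_i'(0)=0$ and $\Psi_i''(0)=1$. On any compact interval, $\Psi_i''$ is bounded above and away from zero, uniformly in $i$. Also $|\Psi_i''(t)-1|\le C_0|t|$ for $|t|\le1$. Let $P_{i,t}$ be the law of $\xi_i$ when $f_i=t$.

Let $F_\tau(\xi)$ be the logarithm of the likelihood ratio integrated over the prior of $\mathcal M_\tau$, so that $\log BF_{21}=F_2-F_1$. Under $\mathcal M_2$, $f$ has prior $\mathcal N(b,A)$ with $b=-U\beta^0$. Its posterior is denoted by $\Pi_\xi$. Since $A\succeq U\Sigma U^\top$, we have $b^\top A^{-1}b\le\beta^{0\top}\Sigma^{-1}\beta^0$.

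**A Gaussian surrogate.** For $\sqrt\ell\log n\le\delta\le1/\log n$, define

$$
\kappa=1-C_0\delta,\qquad R_\delta=(A^{-1}+\kappa I)^{-1},\qquad \chi=A^{-1}b,\qquad\bar\xi=\xi+\chi .
$$

Replacing $\Psi_i(t)$ by $\kappa t^2/2$ turns the posterior into $\mathcal N(R_\delta\bar\xi,R_\delta)$, and turns $F_2$ into

$$
G_\delta(\xi)=\tfrac12\{\bar\xi^\top R_\delta\bar\xi-b^\top A^{-1}b-\log\det(I+\kappa A)\}.
$$

The matrices $R_\delta$ and $S$ commute, and $S\preceq R_\delta\preceq S/\kappa$. Also $\kappa L\le\log\det(I+\kappa A)\le L$. Since $R_\delta\preceq A$, the Cauchy–Schwarz inequality gives

$$
\chi^\top R_\delta\chi\le C,\qquad\|R_\delta\chi\|_2\le C,\qquad\|R_\delta\chi\|_\infty\le C\sqrt\ell .\tag{4}
$$

**Lemma 2 (Upper bound).** *Uniformly over $\xi$ with $\|R_\delta\bar\xi\|_\infty\le\delta/2$, we have $F_2(\xi)\le G_\delta(\xi)+o(1)$.*

*Proof.* Comparing second derivatives shows that $\Psi_i(t)\ge\frac\kappa2\{t^2-(|t|-\delta)_+^2\}$ for all $t$. Write $f=R_\delta\bar\xi+h$. By hypothesis, $(|f_i|-\delta)_+\le(|h_i|-\delta/2)_+$. Hence $\exp(F_2-G_\delta)$ is at most the total mass of

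$$
\mathsf m(dh)=\exp\Big\{\frac\kappa2\sum_i(|h_i|-\delta/2)_+^2\Big\}\,\mathcal N(dh;0,R_\delta)
=\det(I+\kappa A)^{1/2}e^{-\sum_iH(h_i)}\,\mathcal N(dh;0,A),
$$

where $H(t)=\frac\kappa2\{t^2-(|t|-\delta/2)_+^2\}$ is convex and nonnegative.

The second expression shows that $\mathsf m$ has a log-concave density. By Prékopa's (1973) theorem, $\varphi(t)=\log\mathsf m([-t,t]^n)$ is concave. On $[-\delta/2,\delta/2]^n$, the measure $\mathsf m$ coincides with $\mathcal N(0,R_\delta)$, whose marginal variances are at most $C\ell$. Therefore

$$
-Cne^{-c\log^2n}\le\varphi(\delta/4)\le\varphi(\delta/2)\le0 .
$$

Concavity now gives $\varphi(n)\le(4n/\delta)|\varphi(\delta/4)|\to0$. Since $A_{ii}\le C$ and $L=O(n)$, the mass outside $[-n,n]^n$ is at most $2n\,e^{L/2-cn^2}\to0$. ∎

From now on write $\delta_0=\sqrt\ell\log n$, $R=R_{\delta_0}$, $G=G_{\delta_0}$ and $|\zeta|_R^2=\zeta^\top R\zeta$. Let $\pi_\zeta$ be the law of $R\zeta+h$, where $h$ is $\mathcal N(0,R)$ conditioned on $\|h\|_\infty\le\delta_0$. The conditioning event has probability $1-o(1)$.

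**Lemma 3 (Lower bound).** *Uniformly over all $\xi$, and all $\zeta$ with $\|R\zeta\|_\infty\le\delta_0$,*

$$
\mathrm{KL}(\pi_\zeta\,\|\,\Pi_\xi)\le F_2(\xi)-G(\xi)+\tfrac12|\zeta-\bar\xi|_R^2+C\delta_0(|\zeta|_R^2+N)+o(1).\tag{5}
$$

*Consequently,*

$$
F_2(\xi)\ge\bar\xi^\top R\zeta-\tfrac12|\zeta|_R^2-\tfrac12L-C\delta_0(|\zeta|_R^2+N)-C.\tag{6}
$$

*Proof.* By symmetry, $\pi_\zeta$ has mean $R\zeta$. Its divergence from $\mathcal N(R\bar\xi,R)$ is therefore $\frac12|\zeta-\bar\xi|_R^2+o(1)$. The log-density of $\mathcal N(R\bar\xi,R)$ with respect to $\Pi_\xi$ is

$$
F_2-G+\sum_i\{\Psi_i(f_i)-\kappa f_i^2/2\}.
$$

On the support of $\pi_\zeta$ we have $\|f\|_\infty\le2\delta_0$, so the sum is at most $C\delta_0\|f\|_2^2$. The mean of $\|f\|_2^2$ under $\pi_\zeta$ is at most $C(|\zeta|_R^2+N)$. This proves (5), and (6) follows because the divergence is nonnegative. ∎

**Lemma 4 (The smaller model).** *If $\|U^\top\xi\|_2^2=o(nN)$, then $F_1(\xi)=o(N)$. If $\|U^\top\xi\|_2^2=O(n)$, the posterior laws of $\sqrt n(\beta-\beta^0)$ under $\mathcal M_1$ are tight.*

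*Proof.* The rows of $U$ are bounded, and $U^\top U\succeq cnI$ by the strong law of large numbers. Put $t=\beta-\beta^0$. For $|t|\le1$, the sum $\sum_i\Psi_i((Ut)_i)$ lies between $cn|t|^2$ and $Cn|t|^2$. By convexity, the log-likelihood ratio is everywhere at most

$$
|t|\,\|U^\top\xi\|_2-cn\min(|t|^2,|t|).
$$

Since $\|U^\top\xi\|_2=o(n)$, this gives $F_1\le C\|U^\top\xi\|_2^2/n$. Integrating over $|t|\le n^{-1/2}$ gives

$$
e^{F_1}\ge cn^{-p/2}\exp(-\|U^\top\xi\|_2/\sqrt n).
$$

The first claim follows. As the prior density is bounded, the two displays also bound the posterior density of $\sqrt n\,t$ by $Ce^{-\sqrt n|t|}$ when $\|U^\top\xi\|_2=O(\sqrt n)$. This gives tightness. ∎

**Two elementary estimates.** Let $0\preceq M\preceq CS$. This covers every product of a fixed number of the matrices $R_\delta$. By Lemma 1, the entries of $M$ and the squared norms of its rows are at most $C\ell$ in absolute value. Thus, for every vector $e$,

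$$
\|Me\|_\infty\le C\min(\sqrt\ell\,\|e\|_2,\ \ell\|e\|_1),\qquad e^\top Me\le C\min(\|e\|_2^2,\ \ell\|e\|_1^2).\tag{7}
$$

Suppose that $\omega$ has independent centered coordinates with $\mathrm Ee^{|\omega_i|}\le C$. Bernstein's inequality and the bound $\operatorname{Var}(\omega^\top M\omega)\le C\operatorname{tr}M^2\le CN$ give, uniformly over such laws,

$$
\|M\omega\|_\infty=O_P(\sqrt{\ell\log n}),\qquad \omega^\top M\omega=\sum_iM_{ii}\operatorname{Var}\omega_i+O_P(\sqrt N).\tag{8}
$$

### A.3 Proof of Theorem 1

Put $\mathcal E=1+\delta_0N$, so that $\mathcal E=o(N)$.

**Step 1: the observed data.** The $\xi_i$ are centered, with unit variances and bounded exponential moments. By (4) and (8), $|\bar\xi|_R^2=N+o_P(N)$ and $\|R\bar\xi\|_\infty=o_P(\delta_0)$. Hence the event

$$
\Omega_n=\{\|R\bar\xi\|_\infty\le\delta_0/2,\ \ |\bar\xi|_R^2\le2N\}
$$

has probability tending to one. Lemma 2 and (6), with $\zeta=\bar\xi$, give $2F_2(\xi)=N-L+o_P(N)$. Since $\mathrm E\|U^\top\xi\|_2^2=O(n)$, Lemma 4 gives $F_1(\xi)=o_P(N)$. By (3), $N^{-1}\log BF_{21}(y)\to-r$ in probability.

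Lemma 2 and (5) also give

$$
\mathrm{KL}(\pi_{\bar\xi}\,\|\,\Pi_\xi)\le C\mathcal E\qquad\text{on }\Omega_n.\tag{9}
$$

**Step 2: replicates from $\mathcal M_1$.** Fix $t_0>0$. If $|\beta-\beta^0|\le t_0/\sqrt n$, the sampling laws satisfy $\mathrm{KL}(P_\beta\|P_{\beta^0})\le Ct_0^2$. Hence, for any event $E$,

$$
P_\beta(E)\le\frac{Ct_0^2+\log2}{\log\{1/P_{\beta^0}(E)\}}.
$$

The limit of Step 1 therefore holds uniformly over these $\beta$. The tightness in Lemma 4 transfers it to $Q_{21|1}$. This proves (I).

**Step 3: coupling the posterior of $\mathcal M_2$.** We use the following transport inequality (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017, Proposition 1 of the arXiv version). If $\Pi$ has density $e^{-\Phi}$ with $\Phi$ smooth and convex, and $\pi$ is absolutely continuous, then some coupling of $f\sim\Pi$ and $g\sim\pi$ satisfies

$$
\mathrm E\{\Phi(g)-\Phi(f)-\nabla\Phi(f)^\top(g-f)\}\le\mathrm{KL}(\pi\|\Pi).
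$$

For $\Pi=\Pi_\xi$, the expression in braces is at least $\sum_i\Delta_i$, where

$$
\Delta_i=\int_{g_i}^{f_i}(t-g_i)\Psi_i''(t)\,dt=\mathrm{KL}(P_{i,f_i}\|P_{i,g_i}).
$$

By (9), we can couple a posterior draw $f$ with $g\sim\pi_{\bar\xi}$ so that $\mathrm E(\sum_i\Delta_i\mid\xi)\le C\mathcal E$ on $\Omega_n$. The coupling can be chosen measurably in $\xi$ (Villani, 2009, Corollary 5.22).

Write $g=R\xi+R\chi+h$. Then $h$ is independent of $\xi$, and its law is within $o(1)$ of $\mathcal N(0,R)$ in total variation. It follows that $\|g\|_2^2=O_P(N)$. On $\Omega_n$ we also have $\|g\|_\infty\le2\delta_0$.

Given $(\xi,f,g)$, draw the standardized replicate $\xi_i^*\sim P_{i,f_i}$ independently over $i$. Let $\mathcal B=\{i:|f_i|>1\}$. On $\Omega_n$ the following hold:

- For $i\notin\mathcal B$, $\Delta_i\ge c(f_i-g_i)^2$ and $|\Psi_i'(f_i)-g_i|\le C|f_i-g_i|+C\delta_0|g_i|$.
- For $i\in\mathcal B$, $\Delta_i\ge c$. The entropy inequality then gives $\mathrm E(|\xi_i^*|\mid\xi,f,g)\le\Delta_i+\log\int e^{|t|}P_{i,g_i}(dt)\le C\Delta_i$.

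Decompose $\xi^*=\zeta+e+\tilde e$, where $\zeta=g+\omega$ and

$$
\omega_i=\{\xi_i^*-\Psi_i'(f_i)\}1_{i\notin\mathcal B},\qquad
e_i=\{\Psi_i'(f_i)-g_i\}1_{i\notin\mathcal B},\qquad
\tilde e_i=(\xi_i^*-g_i)1_{i\in\mathcal B}.
$$

The preceding bounds and Markov's inequality yield

$$
|\mathcal B|+\|e\|_2^2+\|\tilde e\|_1=O_P(\mathcal E),\qquad\sum_{i\notin\mathcal B}f_i^2=O_P(N).\tag{10}
$$

**Step 4: the main term $\zeta$.** Let $M=R_\delta$, with $\delta$ in the permitted range. Given $(\xi,f,g)$, the vector $\omega$ satisfies the assumptions of (8). By (10),

$$
\Big|\sum_{i\notin\mathcal B}M_{ii}\Psi_i''(f_i)-\operatorname{tr}M\Big|
\le C\ell\Big(|\mathcal B|+\sum_{i\notin\mathcal B}|f_i|\Big)=O_P(\ell\sqrt{nN})=o_P(N).
$$

Hence $\omega^\top M\omega=\operatorname{tr}M+o_P(N)$. The term $g^\top M\omega$ is conditionally centered, with conditional variance at most $C\|g\|_2^2$, so it is $O_P(\sqrt N)$.

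Next expand $g^\top Mg$. Up to $O_P(\sqrt N)$, the forms in $\xi$ and $h$ equal $\operatorname{tr}(MR^2)$ and $\operatorname{tr}(MR)$. The remaining terms are $O_P(\sqrt N)$ by independence and (4). Therefore

$$
\zeta^\top M\zeta=\operatorname{tr}(S+S^2+S^3)+o_P(N).\tag{11}
$$

Applying (4), (7), (8) and the Gaussian tail bound to the four terms of $\zeta=R\xi+R\chi+h+\omega$ gives

$$
\|M\zeta\|_\infty=O_P(\sqrt{\ell\log n})=o_P(\delta_0).\tag{12}
$$

Second moments of the same four terms give $\|U^\top\zeta\|_2^2=O_P(n)$. By (10),

$$
\|U^\top\xi^*\|_2^2=O_P(n+n\mathcal E+\mathcal E^2)=o_P(nN).
$$

Lemma 4 now gives $F_1(\xi^*)=o_P(N)$.

**Step 5: the lower bound for every $\nu$.** By (4) and (10)–(12),

$$
|(\bar\xi^*-\zeta)^\top R\zeta|\le C(1+\|e\|_2)\,|\zeta|_R+\|\tilde e\|_1\|R\zeta\|_\infty=o_P(N).
$$

By (12), inequality (6) applies to the pair $(\xi^*,\zeta)$ with probability tending to one. It gives

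$$
2F_2(\xi^*)\ge\operatorname{tr}(S+S^2+S^3)-L-o_P(N).
$$

Together with (3), this is the lower bound in (II).

**Step 6: the upper bound for $\nu>d/3$.** Here $a<3/5$, so

$$
\ell\mathcal E=O(n^{a-1}+n^{(5a-3)/2}\log n)
$$

tends to zero at a polynomial rate. Take $\delta=1/\log n$ and $M=R_\delta$. By (4), (7), (10) and (12),

$$
\|M\bar\xi^*\|_\infty=O_P\big(\sqrt{\ell\log n}+\sqrt{\ell\mathcal E}+\ell\mathcal E\big)=o_P(\delta),
$$

$$
(\bar\xi^*-\zeta)^\top M(\bar\xi^*-\zeta)=O_P(\mathcal E+\ell\mathcal E^2)=o_P(N).
$$

The first bound allows us to apply Lemma 2 to $\xi^*$. The second, with (11), then gives

$$
2F_2(\xi^*)\le\operatorname{tr}(S+S^2+S^3)-L+o_P(N).
$$

This proves (II) for $\nu>d/3$. Normal responses with arbitrary $\nu$ are treated in A.4.

**Step 7: dominance and compatibility.** If $\nu<d/\sqrt8$, then $\Lambda(r)>0$, and Step 5 gives $\Pr(Q_{21|2}>1)\to1$. If $\nu>d/\sqrt8$, then $\nu>d/3$ and $\Lambda(r)<0$, and Step 6 gives $\Pr(Q_{21|2}<1)\to1$.

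For every $\nu$ we have $\Lambda(r)+r=(1-a)(4-a)/4>0$. Steps 1 and 5 therefore give $\Pr\{Q_{21|2}\le BF_{21}(y)\}\to0$. By Markov's inequality, the corresponding conditional probabilities given $y$ have the same limits in probability. This proves (III). ∎

### A.4 Normal responses

Let $S_1=Z\Sigma Z^\top(I+Z\Sigma Z^\top)^{-1}$, which has rank $p$, and let $D=S-S_1$. Then $0\preceq D\preceq S$ and

$$
2\log BF_{21}(y)=y^\top Dy-L+\log\det(I+Z\Sigma Z^\top).
$$

The last term is $O(\log n)$. If $Y\sim\mathcal N(m,W)$ with $W\preceq3I$, then $\operatorname{Var}(Y^\top DY)\le18N+12\,m^\top Dm$. Whenever $m^\top Dm=O(N)$, it follows that

$$
2\log BF_{21}(Y)=m^\top Dm+\operatorname{tr}(SW)-L+o_P(N).\tag{13}
$$

If $y\sim\mathcal N(\mu,I)$, the unconditional laws of the replicates are

$$
\mathcal N(S_1\mu,\ I+S_1+S_1^2)\ \text{ under }\mathcal M_1,\qquad
\mathcal N(S\mu,\ I+S+S^2)\ \text{ under }\mathcal M_2.\tag{14}
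$$

*Completion of Theorem 1(II).* Both $\eta^{0\top}D\eta^0$ and $\|\eta^0-S\eta^0\|_2^2$ are at most

$$
\eta^{0\top}(I+Z\Sigma Z^\top)^{-1}\eta^0\le\beta^{0\top}\Sigma^{-1}\beta^0.\tag{15}
$$

Thus $m=S\eta^0$ has $m^\top Dm=O(1)$. The limit $\Lambda(r)$ follows from (3), (13) and (14). ∎

*Proof of Theorem 2.* (I) The sublevel sets of $BF_{21}$ are convex and symmetric about the origin. By Anderson's (1955) inequality, the probability of such a set under a Gaussian law with fixed covariance is largest when the mean is zero. By (14), the infimum is attained at $\mu=0$, where Theorem 1(II) applies.

(II) Fix $s_0\in(0,1)$ with $s_0^2(B+r)<|\Lambda(r)|/2$. By Lemma 1, the eigenvectors of $S$ with eigenvalues in $(s_0/2,s_0]$ span a space whose dimension tends to infinity. This space contains a vector $\mu_n$ that is orthogonal to the columns of $Z$ and satisfies $\mu_n^\top S\mu_n=2(B+r)N$. Then $\|\mu_n\|_2^2\le4(B+r)N/s_0$ and $S_1\mu_n=0$. Moreover,

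$$
\mu_n^\top D\mu_n=2(B+r)N,\qquad (S\mu_n)^\top D(S\mu_n)\le\mu_n^\top S^3\mu_n\le2s_0^2(B+r)N .
$$

Apply (13) and (3) to the data and to the two laws in (14). The first two normalized log BFs converge to $B$ and $-r$. The third is at most $\Lambda(r)+s_0^2(B+r)+o_P(1)$, and $\Lambda(r)+s_0^2(B+r)<\Lambda(r)/2$. ∎

*Proof of Theorem 3.* Let $n'=\lfloor\rho n\rfloor$ and $\mathcal I=\{1,\dots,n'\}$. Use primes for quantities built from the first $n'$ design points. The shortened replicate has mean $m=(S\eta^0)_{\mathcal I}$ and covariance

$$
W=I+(S+S^2)_{\mathcal{II}}\preceq I+2S_{\mathcal{II}}.
$$

Using (15) at both sample sizes gives $m^\top D'm=O(1)$.

The nonzero eigenvalues of $S_{\mathcal{II}}$ are those of $(nT_n+1)^{-1/2}\,n'T_{n'}\,(nT_n+1)^{-1/2}$. Applying (2) at sizes $n$ and $n'$, with $\lambda=1/n$, shows that they are at most $\rho+o(1)$. Hence $\operatorname{tr}(S'W)\le\{1+2\rho+o(1)\}N'$. By (13) and Lemma 1 at size $n'$,

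$$
2\log Q^{(\rho)}_{21|2}\le\{1+2\rho-1/a+o_P(1)\}N'=2\{\rho-r+o_P(1)\}N'.
$$

Finally, $N'/N\to\rho^a$. ∎
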